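# Asymptotic Optimality of Network Model Averaging for Latent Space Models by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models are often used to predict missing links, but their dimension is hard to choose. The network model averaging (NetMA) method of Zhang et al. (2025) combines several dimensions, with weights chosen by $K$-fold edge cross-validation. Its main guarantee is that these weights asymptotically attain the smallest possible loss. We give a short, elementary proof of this theorem. Once the noise is projected on the $M$ bias directions of the candidate models, the result follows from Pythagoras' theorem, the triangle inequality and two second moments. The argument covers any number of folds and any number of network layers. The original theorem is stated for the unobserved node pairs, whereas its proof treats the observed ones, and we supply the step from one to the other. For the loss on the observed pairs, we also remove the condition on the expected degree when the number of folds is at most of the order of the number of nodes.

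*Keywords:* Asymptotic optimality; Edge cross-validation; Link prediction; Orthogonal projection

## 1 Introduction

A network records which pairs of units in a system interact. Usually only some of the pairs are observed, and the connection probabilities of the others have to be predicted. The latent space model of Hoff et al. (2002) does this by attaching a vector to each node, and Ma et al. (2020) showed how to fit it by projected gradient descent (PGD). The dimension of the vectors is unknown. It can be selected by the edge cross-validation of Li et al. (2020), which holds out node pairs instead of nodes.

An alternative to selecting one model is to average several. Hansen (2007) chose the weights by a Mallows criterion, Hansen and Racine (2012) by the jackknife, and Zhang and Liu (2023) by $K$-fold cross-validation. Zhang et al. (2025) brought this approach to latent space models under the name NetMA. Their main result, Theorem 1 of their paper, says that the loss of NetMA divided by the loss of the best weight vector tends to one in probability.

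Their proof has several components. A general lemma (Gao et al. 2019, Zhang and Liu 2023) reduces the theorem to two relative approximations that must hold uniformly in the weights. The squares in these approximations are expanded, and the resulting cross terms are estimated one at a time. One estimate uses a union bound over the models. Another uses the spectral norm inequality for random graphs of Lei and Rinaldo (2015).

In this paper, we give a proof that needs none of these components. We show that the square root of the cross-validation criterion is, up to a small additive error, an increasing function of the limiting loss. A minimizer of the first therefore nearly minimizes the second. Orthogonality leaves no cross term to estimate, and Markov's inequality is the only probability inequality used.

Projecting the noise on the span of the candidates is a classical device in linear aggregation (Nemirovski 2000, Tsybakov 2003). The closest work for networks is Li and Le (2024), who used projections to obtain oracle inequalities for linear and non-negative weights fitted on one validation set. Their candidates are independent of the validation noise, which is no longer true when $K$ folds are pooled. We therefore project on the biases of the limiting candidates. Peng (2025) also deduced asymptotic optimality from finite-sample inequalities, in the setting of Mallows averaging.

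## 2 Asymptotic Optimality for Single-Layer Networks

### 2.1 Model framework

Let $A\in\{0,1\}^{N\times N}$ be a symmetric adjacency matrix with zero diagonal and independent entries above the diagonal. Write $P=E(A)$, and let $D$ satisfy $\max_{i,j}P_{ij}\le D/N$. For $m=1,\dots,M$, the $m$th candidate model is
$$\operatorname{logit}(P_{ij})=\alpha_i+\alpha_j+z_i^\top z_j,\qquad \alpha_i\in\mathbb R,\quad z_i\in\mathbb R^m .$$

Independently of $A$, the $N^2$ node pairs are divided symmetrically into an observed set $\Psi_1$ and an unobserved set $\Psi_2$. For matrices $B$ and $C$, put
$$\langle B,C\rangle=\sum_{(i,j)\in\Psi_1}B_{ij}C_{ij},\qquad \|B\|^2=\langle B,B\rangle,\qquad \|B\|_{\Psi_2}^2=\sum_{(i,j)\in\Psi_2}B_{ij}^2 .$$
Spans and projections always refer to the Euclidean space of arrays indexed by $\Psi_1$.

### 2.2 Model averaging criterion

We recall the NetMA procedure. Let $A(\Psi_1)$ be $A$ with its entries on $\Psi_2$ replaced by zero, and let $p=|\Psi_1|/N^2$. Fitting the $m$th model to $A(\Psi_1)$ by PGD gives
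$$\widehat P_{(m),ij}=g\big(\widehat\alpha_{(m),i}+\widehat\alpha_{(m),j}+\widehat z_{(m),i}^\top\widehat z_{(m),j}\big),\qquad g(x)=\min\Big\{1,\frac{1}{p(1+e^{-x})}\Big\}.$$
The weights range over $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$. We write $\widehat P(w)=\sum_m w_m\widehat P_{(m)}$, and likewise for any other family indexed by $m$.

**Step 1:** Independently of $A$, partition $\Psi_1$ into folds $G_1,\dots,G_K$.

**Step 2:** For each $m$ and $k$, refit the $m$th model without $G_k$ and predict the entries in $G_k$. Collect these predictions in one array $\widetilde P_{(m)}$ indexed by $\Psi_1$.

**Step 3:** Let $\widehat w$ minimize $CV(w)=\|A-\widetilde P(w)\|^2/|\Psi_1|$ over $\mathcal W$.

The losses on the observed and the unobserved pairs are
$$L_1(w)=\|\widehat P(w)-P\|^2,\qquad L_2(w)=\|\widehat P(w)-P\|_{\Psi_2}^2 .$$

**Remark 1:** Zhang et al. (2025) define their loss as $L_2$ in their Section 2.2, but the proof of their Theorem 1 computes with $L_1$. We prove both statements. Theorem 1 below is the one that their argument establishes. Theorem 2 adds the passage to $L_2$, which has no counterpart there. Our numbering of their results, and our comments on their proofs, refer to the arXiv version only.

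### 2.3 Theoretical property

Limits are taken as $N\to\infty$, and $P$, $D$, $M$ and $K$ may all depend on $N$.

**Assumption 1.** *We have $M\le N$, and there are nonrandom symmetric matrices $P^*_{(m)}\in[0,1]^{N\times N}$ such that*
$$\delta:=\max_{m\le M}\Big(\|\widehat P_{(m)}-P^*_{(m)}\|+\|\widetilde P_{(m)}-P^*_{(m)}\|\Big)=O_p\big(\sqrt{NM}\big).$$

This is Assumption 1 of Zhang et al. (2025). They display the bound for $\widehat P_{(m)}$, add that the cross-validation fits have the same limits, and use the bound for both in their proof. We have written out both parts.

Define the limiting loss $L^*(w)=\|P^*(w)-P\|^2$ and its minimum $\xi^*=\min_{w\in\mathcal W}L^*(w)$.

**Assumption 2.** *$NM/\xi^*=o_p(1)$ and $ND/\xi^*=O_p(1)$.*

This is implied by their Assumption 2, which has $\max\{D,\log N\}$ in place of $D$. We use stochastic order symbols because $\xi^*$ depends on the split, which may be fixed or random.

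**Theorem 1.** *Let Assumptions 1 and 2 hold. Then, for any number of folds,*
$$\frac{L_1(\widehat w)}{\inf_{w\in\mathcal W}L_1(w)}\to1\quad\text{in probability.}$$

Theorem 1 uses nothing about the candidate fits beyond Assumption 1. Its complete proof is Section S.1 of the Supplementary Material.

A statement about the unobserved pairs requires the random split that NetMA prescribes. Let $n=N(N-1)/2$. We call the split *uniform* if the pairs $i<j$ in $\Psi_1$ form a uniformly random subset of size $qn$, where $c\le q\le1-c$ for a constant $c>0$. The diagonal may be allocated in any fixed way.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the split be uniform. Then*
$$\frac{L_2(\widehat w)}{\inf_{w\in\mathcal W}L_2(w)}\to1\quad\text{in probability.}$$

Theorem 2 assumes nothing about the accuracy of the fits on $\Psi_2$. That accuracy is derived in Section S.2.

The second part of Assumption 2 is restrictive. If some $P^*_{(m)}$ has entries of order $D/N$, then $\xi^*=O(D^2)$, and the condition forces $D$ to be of order $N$. Projecting fold by fold shows that it can usually be dropped.

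**Theorem 3.** *Suppose that every fold is symmetric and $K=O(N)$. Then the conclusion of Theorem 1 holds under Assumption 1 and the single condition $NM/\xi^*=o_p(1)$.*

The two results of Zhang et al. (2025) on the weights themselves follow from the estimates used for Theorem 1.

**Corollary 1.** *Let Assumption 1 hold, with the split fixed.*

*(i) Let $\mathcal T$ be a nonempty proper subset of the models, with $P^*_{(m)}=P$ for $m\in\mathcal T$. Let $\xi_s$ be the minimum of $L^*$ over the weights that vanish on $\mathcal T$. If Assumption 2 holds with $\xi_s$ in place of $\xi^*$, then $\widehat\zeta=\sum_{m\in\mathcal T}\widehat w_m\to1$ in probability.*

*(ii) Let $w^0$ minimize $EL_1(w)$ over $\mathcal W$, and put $\xi=EL_1(w^0)$. Suppose that, for a constant $\rho_1>0$, the smallest eigenvalue of $(\langle\widehat P_{(l)},\widehat P_{(m)}\rangle)_{l,m}$ exceeds $\rho_1|\Psi_1|$ with probability tending to one. Then*
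$$\sum_m(\widehat w_m-w^0_m)^2=O_p\big\{(\xi+ND+NM)/|\Psi_1|\big\}.$$

Part (i) is their Theorem 2. Their Assumption 6 gives $ND+NM=o(\xi N^{4\kappa})$ for some $\kappa\in(0,1/2)$, and they take $|\Psi_1|$ of order $N^2$. Part (ii) then yields the rate $\xi^{1/2}|\Psi_1|^{-1/2+\kappa}$ of their Theorem 3, without requiring $w^0$ to be an interior point.

## 3 Asymptotic Optimality for Multi-Layer Networks

### 3.1 Model framework and criterion

Now let $A=(A^{(1)},\dots,A^{(T)})$ consist of $T$ networks on the same nodes. Each layer is as in Section 2.1, and the layers share the degree bound $D$, the split and the folds. We stack the layers in $P$, $\widehat P_{(m)}$, $\widetilde P_{(m)}$ and $P^*_{(m)}$, and set
$$\|B\|^2=\sum_{t=1}^T\sum_{(i,j)\in\Psi_1}\big(B^{(t)}_{ij}\big)^2 .$$
With this norm, $\widehat w$, $\delta$, $L_1$, $L^*$ and $\xi^*$ are defined as before.

### 3.2 Theoretical property

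**Assumption 3.** *$\delta=O_p(\sqrt{NMT})$, $NMT/\xi^*=o_p(1)$ and $NDT/\xi^*=O_p(1)$.*

Assumption 3 corresponds to Assumptions 7 and 9 of Zhang et al. (2025). Their Assumption 8, which limits $T$ to polynomial growth, is not needed. The layers may also depend on one another.

**Theorem 4.** *Under Assumption 3, $L_1(\widehat w)/\inf_{w\in\mathcal W}L_1(w)\to1$ in probability.*

This is their Theorem 4, for the loss used in their Section 3.2 and in their proof.

## 4 Discussion

The optimality of NetMA has a geometric explanation. Only $M$ directions of the noise distinguish one limiting prediction from another, and their total variance is at most $M/2$ in a single layer. The rest of the noise adds the same amount to the squared distance from $A$ to every limiting prediction.

Two questions remain. Like the original analysis, ours takes the convergence of the candidate fits as an assumption, and it would be useful to know how generally it holds for PGD under misspecification. In addition, we have treated the loss on the unobserved pairs only for a single layer.

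## SUPPLEMENTARY MATERIAL

## S Proof of Theoretical Results

### S.1 Proof of Theorem 1

Write $\varepsilon=A-P=U+V$, where $U$ is the orthogonal projection of $\varepsilon$ on the span of the $M$ arrays $P^*_{(m)}-P$. Put $r=\|U\|+\delta$. By convexity of the norm, any two of $\widehat P(w)$, $\widetilde P(w)$ and $P^*(w)$ are within distance $\delta$ for every $w\in\mathcal W$.

Consider the identity
$$A-\widetilde P(w)=\big[V-\{P^*(w)-P\}\big]+\big[U+P^*(w)-\widetilde P(w)\big].$$
The weights sum to one, so $P^*(w)-P$ lies in the span and is orthogonal to $V$. The first bracket therefore has squared norm $\|V\|^2+L^*(w)$. The second has norm at most $r$. Hence
$$\Big|\,\|A-\widetilde P(w)\|-\sqrt{\|V\|^2+L^*(w)}\,\Big|\le r\qquad\text{for all }w\in\mathcal W .$$
Since $\widehat w$ minimizes the first term, $\sqrt{\|V\|^2+L^*(\widehat w)}\le\sqrt{\|V\|^2+\xi^*}+2r$. Squaring and using $\|V\|\le\|\varepsilon\|$ gives
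$$0\le L^*(\widehat w)-\xi^*\le4r\sqrt{\|\varepsilon\|^2+\xi^*}+4r^2. \tag{1}$$

We now take expectations given the split. We have $\operatorname{var}(A_{ij})\le\min\{1/4,D/N\}$. For a fixed array $B$ with $\|B\|=1$, independence of the edges gives
$$E\langle\varepsilon,B\rangle^2=\sum_{(i,j)\in\Psi_1,\ i<j}(B_{ij}+B_{ji})^2\operatorname{var}(A_{ij})\le\frac12. \tag{2}$$
Summing (2) over an orthonormal basis of the span, and summing the variances over $\Psi_1$, we obtain
$$E\|U\|^2\le M/2,\qquad E\|\varepsilon\|^2\le ND. \tag{3}$$

By (3), Markov's inequality and Assumptions 1 and 2, we have $r^2=O_p(NM)=o_p(\xi^*)$ and $\|\varepsilon\|^2=O_p(\xi^*)$. Thus (1) yields
$$L^*(\widehat w)=\xi^*\{1+o_p(1)\}. \tag{4}$$
Finally, $|\sqrt{L_1(w)}-\sqrt{L^*(w)}|\le\delta=o_p(\sqrt{\xi^*})$ for all $w$. So $L_1(\widehat w)$ and $\inf_wL_1(w)$ both equal $\xi^*\{1+o_p(1)\}$, and Theorem 1 follows. $\square$

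### S.2 Proof of Theorem 2

Let $I_{ij}$ be the indicator of $(i,j)\in\Psi_1$. Put $\rho=(1-q)/q$, which is bounded away from zero and infinity, and define
$$L_2^*(w)=\|P^*(w)-P\|_{\Psi_2}^2,\qquad \delta_2=\max_m\|\widehat P_{(m)}-P^*_{(m)}\|_{\Psi_2}.$$

**Lemma 1.** *Under the conditions of Theorem 2, $\delta_2^2=o_p(\xi^*)$.*

If the bound on $\widehat P_{(m)}$ in Assumption 1 is imposed on the whole matrix, then Lemma 1 is immediate. This is the form that Zhang et al. (2025) consider when they verify the assumption. We first deduce the theorem, and then prove the lemma from the bound on $\Psi_1$ alone.

Up to a diagonal contribution that is $O(N)$ uniformly in $w$, the difference $L_2^*(w)-\rho L^*(w)$ equals $\sum_{l,m}w_lw_mX_{lm}$, where
$$X_{lm}=2\sum_{i<j}\Big(1-\frac{I_{ij}}q\Big)(P^*_{(l),ij}-P_{ij})(P^*_{(m),ij}-P_{ij}).$$
The $n$ indicators have mean $q$, variance $q(1-q)$ and pairwise covariance $-q(1-q)/(n-1)$. Their covariance matrix thus has largest eigenvalue $q(1-q)n/(n-1)\le1/2$. It follows that $EX_{lm}^2\le N^2/q^2$ and $E\max_{l,m}X_{lm}^2\le M^2N^2/q^2$. Therefore
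$$\sup_{w\in\mathcal W}|L_2^*(w)-\rho L^*(w)|=O_p(NM)=o_p(\xi^*).$$

By (4), $L_2^*(\widehat w)$ and $\inf_wL_2^*(w)$ both equal $\rho\xi^*\{1+o_p(1)\}$. Since $|\sqrt{L_2(w)}-\sqrt{L_2^*(w)}|\le\delta_2$ for all $w$, Lemma 1 gives the same for $L_2$. Theorem 2 follows. $\square$

**Proof of Lemma 1.** The uniform split is obtained from independent Bernoulli$(q)$ indicators by conditioning on $\sum_{i<j}I_{ij}=qn$. This value is a mode of the binomial law, so it has probability at least $1/(n+1)\ge N^{-2}$. We may therefore bound failure probabilities under independent indicators, keeping $g$ unchanged, and then multiply them by $N^2$.

Put $\pi=c/2$ and $\lambda=\log(1+\pi/2)<1$. Suppose that the $I_{ij}$, $i<j$, are independent and each equals one with probability at least $\pi$. We claim that, for every fixed symmetric $B\in[-1,1]^{N\times N}$ and every $t\ge N$,
$$\Pr\big\{\lambda\|B\|_{\Psi_2}^2>\|B\|^2+3t\big\}\le e^{-t}. \tag{5}$$
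Indeed, the function $h\mapsto E\exp\{\lambda(1-I_{ij})h-I_{ij}h\}$ is convex and equals one at $h=0$. At $h=1$ it is at most $(1-\pi)(1+\pi/2)+\pi/e\le1$. Hence it is at most one at $h=B_{ij}^2$. By independence and Markov's inequality, the sum $\sum_{i<j}\{\lambda(1-I_{ij})-I_{ij}\}B_{ij}^2$ exceeds $t$ with probability at most $e^{-t}$. Doubling this sum and adding at most $N\le t$ for the diagonal proves (5).

It suffices to prove the lemma along each of the following two subsequences of $N$.

*Case 1: $\max_{i,j}P_{ij}\le1/2$.* The fit $\widehat P_{(m)}$ is a function of $A(\Psi_1)$, in which an unobserved pair looks the same as an observed non-edge. Under independent sampling, the indicators remain independent given $A(\Psi_1)$. Where this matrix has a one, $I_{ij}=1$. Where it has a zero, the conditional probability that $I_{ij}=1$ is
$$\frac{q(1-P_{ij})}{1-qP_{ij}}\ge\pi .$$
So (5) applies conditionally, with $B=\widehat P_{(m)}-P^*_{(m)}$ and $t=N$. Outside an event of probability at most $N^2Me^{-N}\to0$, we get $\lambda\delta_2^2\le\delta^2+3N$. The right-hand side is $o_p(\xi^*)$.

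*Case 2: $\max_{i,j}P_{ij}>1/2$.* Here $D>N/2$, so Assumption 2 gives $N^2=O_p(\xi^*)$, and it is enough to show that $\delta_2=o_p(N)$. Since $\xi^*\le N^2$, Assumption 2 also gives $M=o(N)$, and hence $\delta=o_p(N)$.

We count the possible fits, in the way that Srebro et al. (2004) count low-rank sign matrices. The tool is the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995): *if $s\ge v$, then $s$ polynomials of degree at most $d$ in $v$ real variables realize at most $(8eds/v)^v$ sign vectors in $\{-1,0,1\}^s$.*

Fix an integer $J\ge2$, and round the entries of $\widehat P_{(m)}$ down to multiples of $1/J$. This moves the matrix by at most $N/J$ in either norm. Pad the latent vectors with zeros to length $M$. The rounded matrix is then determined by the signs, at the fitted parameters, of the $JN^2$ quadratics
$$\alpha_i+\alpha_j+z_i^\top z_j-\operatorname{logit}(pk/J),\qquad 1\le i,j\le N,\quad1\le k\le J,$$
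in $N(M+1)$ variables. It therefore belongs to a nonrandom set $\mathcal H$ of symmetric matrices in $[0,1]^{N\times N}$ with
$$|\mathcal H|\le\Big(\frac{16eJN}{M+1}\Big)^{N(M+1)}=e^{o(N^2)},$$
where the last step uses $M=o(N)$.

For $N\ge J^2$, apply (5) with $t=N^2/J^2$ to all the matrices $H-P^*_{(m)}$, where $H\in\mathcal H$ and $m\le M$. The total failure probability is at most $N^2M|\mathcal H|e^{-N^2/J^2}\to0$. Taking square roots and undoing the rounding, we find that with probability tending to one
$$\delta_2\le\frac NJ+\lambda^{-1/2}\Big(\delta+\frac NJ+\frac{\sqrt3N}{J}\Big).$$
Since $J$ is arbitrary and $\delta=o_p(N)$, we conclude that $\delta_2=o_p(N)$. $\square$

### S.3 Proof of Theorem 3

Restrict $\varepsilon$ and the $M$ arrays $\widetilde P_{(m)}-P$ to the fold $G_k$, and let $U_k$ be the projection of the former on the span of the latter. This span depends only on edges outside $G_k$. Since $G_k$ is symmetric, these edges are independent of those in $G_k$. Conditioning on them and applying (2) gives $E\|U_k\|^2\le M/2$. The folds are disjoint, so $U'=\sum_kU_k$ satisfies
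$$E\|U'\|^2\le KM/2=O(NM).$$

On each fold, $\varepsilon-U'$ is orthogonal to $U'$ and to every $\widetilde P(w)-P$. Consequently,
$$\|A-\widetilde P(w)\|^2=\|\varepsilon-U'\|^2+\|\widetilde P(w)-P-U'\|^2 .$$
Thus $\widehat w$ minimizes $\|\widetilde P(w)-P-U'\|$, which differs from $\sqrt{L^*(w)}$ by at most $\delta+\|U'\|$. It follows that
$$\sqrt{L^*(\widehat w)}\le\sqrt{\xi^*}+2(\delta+\|U'\|)=\sqrt{\xi^*}+O_p(\sqrt{NM}).$$
This gives (4), and the proof ends as in Section S.1. $\square$

### S.4 Proof of Corollary 1

For (i), note that $\xi^*=0$. If $\widehat\zeta<1$, then $P^*(\widehat w)-P=(1-\widehat\zeta)\{P^*(\nu)-P\}$ for some $\nu\in\mathcal W$ that vanishes on $\mathcal T$. By (1) and (3),
$$(1-\widehat\zeta)^2\xi_s\le L^*(\widehat w)\le4r\|\varepsilon\|+4r^2=o_p(\xi_s).$$

For (ii), the definition of $\widehat w$ gives $\|A-\widehat P(\widehat w)\|\le\|A-\widehat P(w^0)\|+2\delta$. By the triangle inequality, (3) and Markov's inequality,
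$$\|\widehat P(\widehat w)-\widehat P(w^0)\|\le2\Big\{\|\varepsilon\|+\sqrt{L_1(w^0)}+\delta\Big\}=O_p\big(\sqrt{ND+\xi+NM}\big).$$
With probability tending to one, the square of the left-hand side is at least $\rho_1|\Psi_1|\sum_m(\widehat w_m-w_m^0)^2$. $\square$

### S.5 Proof of Theorem 4

Inequality (1) is deterministic and holds for the stacked arrays without change. For a stacked array $B$ with $\|B\|=1$, the Cauchy–Schwarz inequality and (2) give
$$E\langle\varepsilon,B\rangle^2\le T\sum_{t=1}^TE\langle\varepsilon^{(t)},B^{(t)}\rangle^2\le T/2 .$$
Hence (3) becomes $E\|U\|^2\le MT/2$ and $E\|\varepsilon\|^2\le NDT$. Assumption 3 now gives $r^2=o_p(\xi^*)$ and $\|\varepsilon\|^2=O_p(\xi^*)$. So (4) holds, and the proof ends as in Section S.1. $\square$
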